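\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Succ}{\mathcal{S}ucc}
\newcommand{\pref}{p^{\mathrm{ref}}}

\begin{document}

\title{Sharp Convergence Rates for\\ Constrained Randomized Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work strengthens the convergence theory of constrained randomized shortest paths. Lebichot, Guex, Kivim\"aki and Saerens solve the problem by a soft Bellman-Ford iteration and by a dual ascent that updates one constrained node at a time, and give no rate for either. First, we prove that the dual ascent converges globally and quadratically, whatever the order of the updates. If $g$ is the largest error on the free energy divided by the temperature, one sweep over the $m$ constrained nodes reduces it to at most $\kappa g^2/(1+\kappa g)$, where $\kappa=O(1+\log m)$. The constant does not depend on the transition probabilities, the costs, the length of the paths or a discount factor. Second, we show that this recursion is optimal up to a numerical factor in $\kappa$. Finally, we find the worst-case order of the number of soft Bellman-Ford iterations needed to halve the error. The upper bounds hold for closed convex constraints on the transition probabilities of each node, inequalities included. The lower bounds use equality constraints only.
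\end{abstract}

\section{Introduction}

\subsection{General introduction}

This paper studies how fast \textbf{constrained randomized shortest-paths} (RSP) problems can be solved. In the standard RSP \cite{Akamatsu,Saerens,Francoisse}, which is closely related to linearly solvable control \cite{Todorov}, an agent picks a probability distribution on the paths leading to a goal node. It pays the expected cost, plus a temperature $T$ times the relative entropy with respect to a reference random walk. A single linear system gives the solution.

Lebichot, Guex, Kivim\"aki and Saerens \cite{Lebichot} prescribe the transition probabilities of some of the nodes. This makes the problem nonlinear and covers Markov decision processes (MDPs). Their main result is that the optimal free energy is the unique solution of a soft Bellman-Ford equation, and that two procedures converge to it: the iteration of this equation, and a dual ascent that adjusts the Lagrange multipliers of one node at a time. We replace both convergence statements by explicit rates of optimal order. We also allow inequality constraints, which \cite{Lebichot} leaves to future work.

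\subsection{Why revisit the convergence analysis?}

The arguments of \cite{Lebichot} do not lead to rates, for two reasons.
\begin{itemize}
\item The dual update is computed with the free energies of the successor nodes held fixed. If the node lies on a cycle, these free energies change with the update. The step is then in general not an exact block maximization, which is what the convergence claim assumes.
\item For the fixed-point iteration, it is shown that the Jacobian has spectral radius below one at every point. This does not make the map a contraction. For example, take the edges $1\to2$, $2\to1$, $1\to3$, $3\to4$, with goal $4$ and no constraint. As the value at node $3$ grows, the spectral radius tends to one, so the map is not a contraction on the positive orthant in any norm.
\end{itemize}
The fixed-point iteration does converge, as also follows from the general theory of stochastic shortest paths \cite{BT}. We prove all the convergence statements that we need directly.

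\subsection{Earlier convergence results}

Flow capacities were added to the RSP in \cite{Courtain}. An exact reduction of entropy-regularized control with stochastic dynamics to an unconstrained problem also appears in \cite{Arriojas}. We know of no published rate for the dual ascent of \cite{Lebichot}. Three groups of results are close to ours.

For exact dual coordinate ascent on entropic problems, the general guarantees are linear \cite{LuoTseng} or sublinear \cite{Peyre}. Incremental Newton methods refresh one linearization at a time, and the dual ascent turns out to be of this type. Their superlinear rates \cite{Rodomanov,Zhou} hold in a neighborhood that depends on the conditioning of the problem, which in our case deteriorates as paths get longer.

For entropy-regularized MDPs with a discount factor $\gamma$, value iteration and policy iteration converge at rate $\gamma$ \cite{Geist}. Soft policy iteration is also locally quadratic \cite{Cen,Liu,Li}. The dimension-free region of quadratic convergence obtained in \cite{Li} has radius $\frac23\frac{1-\gamma}{\gamma}T$, which vanishes as $\gamma\to1$. Our estimate for the dual ascent is global and needs no discounting. Its quadratic region has a radius of order $T/\log m$ for every $\gamma$.

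\subsection{Contributions and organization of the paper}

Let $m$ be the number of constrained nodes. The contributions are the following.
\begin{itemize}
\item The dual ascent reduces an error $Tg_0$ to $T\varepsilon$ within $O(1+g_0\log(2m))+\log_2\log_2(1/\varepsilon)$ sweeps. It returns a feasible policy with a computable error bound (Theorem \ref{thm:dual}).
\item The factor $\log m$ cannot be removed (Theorem \ref{thm:lower}).
\item The fixed-point iteration halves the error in $O(H(1+\Gamma))$ steps, and this order is attained (Theorem \ref{thm:vi}). Here $H$ is the largest mean absorption time of the reference walk, and $T\Gamma$ is the largest optimal free energy.
\item The model and both algorithms are extended to convex constraints.
\end{itemize}

Section \ref{sec:rsp} recalls the standard RSP, and Section \ref{sec:model} states the constrained problem. Sections \ref{sec:dual} and \ref{sec:vi} treat the two algorithms. Section \ref{sec:mdp} applies the results to MDPs, and Section \ref{sec:end} concludes. The longer proofs are in the appendix.

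\section{The standard randomized shortest-path framework}
\label{sec:rsp}

\subsection{Background and notation}

The graph is directed and has nodes $1,\dots,n$. The \textbf{goal} $n$ has no outgoing edge and can be reached from every node. Each edge has a finite cost $c_{ij}\ge0$. Each node $i\ne n$ has a \textbf{reference} probability vector $\pref_i=(\pref_{ij})_j$, which is positive on its set of successors $\Succ(i)$. Row $n$ of every transition matrix is zero. We write $\theta=1/T>0$ and $\KL(q\|p)=\sum_jq_j\log(q_j/p_j)$. The following maximum principle will be used several times.

\begin{lemma}\label{lem:max}
Let $h\in\mathbb{R}^n$ with $h_n\le0$. Suppose that for each $i$ with $h_i>0$ there is a positive probability vector $q$ on $\Succ(i)$ with $h_i\le\sum_jq_jh_j$. Then $h\le0$.
\end{lemma}

\begin{proof}
If the maximum is positive, every successor of a maximizing node is maximizing. Following a path to $n$ gives a contradiction.
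\end{proof}

\subsection{The standard formalism}

Let $\mathbf C'=(c'_{ij})$ be real edge costs, possibly different from $\mathbf C=(c_{ij})$, and put $w_{ij}=\pref_{ij}\exp[-\theta c'_{ij}]$. Suppose that $\mathbf W=(w_{ij})$ has spectral radius below one. The last column $z$ of $(\mathbf I-\mathbf W)^{-1}$ is then positive, with $z_n=1$. The associated \textbf{free energies} and \textbf{policy} are
\begin{equation}\label{eq:rsp}
\psi_i=-T\log z_i,\qquad p'_{ij}=w_{ij}z_j/z_i .
\end{equation}
For a path $\wp$ from $1$ to $n$, let $\tilde\pi(\wp)$ be its reference probability, and let $\tilde c(\wp)$ and $\tilde c'(\wp)$ be its total costs. The chain $p'$ generates the Gibbs distribution $\mathbb P'(\wp)=\tilde\pi(\wp)\exp[-\theta\tilde c'(\wp)]/z_1$.

\section{Randomized shortest paths with convex constraints on the transition probabilities}
\label{sec:model}

The nodes other than $n$ are split into \textbf{unconstrained} nodes $\mathcal U$ and \textbf{constrained} nodes $\mathcal C$, with $m=|\mathcal C|\ge1$. Each $i\in\mathcal C$ has a closed convex set $\mathcal Q_i$ of probability vectors on $\Succ(i)$, which contains at least one positive vector. For $i\in\mathcal U$, the set $\mathcal Q_i$ is the whole simplex. The \textbf{equality constraints} of \cite{Lebichot} are the case $\mathcal Q_i=\{\pref_i\}$, $i\in\mathcal C$.

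Let $\mathbb P$ be a distribution on the paths from $1$ to $n$ with finite expected length. Let $\bar n_{ij}$ be its expected number of passages through $(i,j)$, and $\bar n_i=\sum_j\bar n_{ij}$. We call $\mathbb P$ \textbf{feasible} if $(\bar n_{ij}/\bar n_i)_j\in\mathcal Q_i$ whenever $\bar n_i>0$. The problem is to minimize
\begin{equation}\label{eq:problem}
\phi(\mathbb P)=\sum_\wp\mathbb P(\wp)\tilde c(\wp)+T\,\KL(\mathbb P\|\tilde\pi)
\end{equation}
over feasible distributions.

On vectors $f$ with $f_n=0$, define the \textbf{soft Bellman-Ford operator} by $B_n(f)=0$ and
\begin{equation}\label{eq:B}
B_i(f)=\min_{q\in\mathcal Q_i}\Big\{\sum_jq_j(c_{ij}+f_j)+T\,\KL(q\|\pref_i)\Big\},\qquad i\ne n .
\end{equation}
The minimizer $q_i(f)$ is unique by strict convexity. It is positive, because $x\log x$ has slope $-\infty$ at $0$ and $\mathcal Q_i$ contains a positive vector. For $i\in\mathcal U$, it is proportional to $\pref_{ij}\exp[-\theta(c_{ij}+f_j)]$, and $B_i(f)$ is $-T$ times the logarithm of the sum of these weights. Under an equality constraint, $B_i(f)=\sum_j\pref_{ij}(c_{ij}+f_j)$. So (\ref{eq:B}) extends the recurrence of \cite{Lebichot}, and their optimality condition extends with it (Appendix \ref{app:basic}).

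\begin{proposition}\label{prop:opt}
The operator $B$ has a unique fixed point $\phi^*$, and $\phi^*\ge0$. The minimum of (\ref{eq:problem}) is $\phi_1^*$. It is attained only by the path distribution $\mathbb P^*$ of the Markov chain with rows $p_i^*=q_i(\phi^*)$.
\end{proposition}

\section{Solving the problem by Lagrange duality}
\label{sec:dual}

\subsection{Updating the augmented costs}

Following \cite{Lebichot}, we absorb the Lagrange multipliers into \textbf{augmented costs} $\mathbf C'$. These are called \textbf{admissible} if $\mathbf W$ has spectral radius below one, $c'_{ij}=c_{ij}$ for $i\in\mathcal U$, and
\begin{equation}\label{eq:adm}
\sum_jq_jc'_{ij}\le\sum_jq_jc_{ij}\qquad\text{for all }i\in\mathcal C,\ q\in\mathcal Q_i .
\end{equation}
The original costs are admissible, since then $0\le w_{ij}\le\pref_{ij}$. To \textbf{update} a node $i\in\mathcal C$, we compute $q=q_i(\psi)$ from the current free energies, set
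\begin{equation}\label{eq:update}
c'_{ij}\leftarrow B_i(\psi)-\psi_j-T\log\frac{q_j}{\pref_{ij}},
\quad\text{that is,}\quad
w_{ij}\leftarrow q_j\exp\big[\theta(\psi_j-B_i(\psi))\big],
\end{equation}
and recompute $\psi$. Under equality constraints, this is exactly the update of \cite[Algorithm 1]{Lebichot}. The new row of $\mathbf W$ is the gradient of $z\mapsto\exp[-\theta B_i(-T\log z)]$, which is the link with incremental Newton methods. The next lemma is proved in Appendix \ref{app:basic}.

\begin{lemma}\label{lem:mono}
For admissible costs, $\psi\le\phi^*$ and
\begin{equation}\label{eq:residual}
B_i(\psi)-\psi_i\ge T\,\KL(q_i(\psi)\|p'_i)\qquad(i\ne n),
\end{equation}
and both sides vanish for $i\in\mathcal U$. An update preserves admissibility and decreases no entry of $\psi$.
\end{lemma}

\subsection{The complete procedure}

A \textbf{sweep} updates each constrained node once. The order is arbitrary and may change between sweeps. Algorithm \ref{alg} gives the procedure, in which
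\begin{equation}\label{eq:kappa}
\kappa=2048\,(1+\log m).
\end{equation}
The numerical constant has not been optimized. An update changes one row of $\mathbf W$. By the Sherman-Morrison formula, it therefore takes $O(n^2)$ operations in addition to the local minimization (\ref{eq:B}).

\begin{algorithm}[t]
\caption{Dual ascent of \cite{Lebichot}, with convex constraints and a stopping rule.}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE A constrained RSP problem and an accuracy $0<\varepsilon\le1/2$.
\ENSURE A feasible policy $\hat q$ whose free energy is within $T\varepsilon$ of $\phi^*$.
\STATE $\mathbf C'\leftarrow\mathbf C$; compute $\psi$ from (\ref{eq:rsp})
\REPEAT
\STATE $\psi^{\mathrm{old}}\leftarrow\psi$; \ $\hat q_i\leftarrow q_i(\psi)$ for all $i\in\mathcal U$
\FOR{each $i\in\mathcal C$, in any order}
\STATE $\hat q_i\leftarrow q_i(\psi)$; apply (\ref{eq:update}); recompute $\psi$
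\ENDFOR
\UNTIL{$\theta\|\psi-\psi^{\mathrm{old}}\|_\infty\le\min\{\varepsilon,1/(2\kappa)\}$}
\RETURN $\hat q$
\end{algorithmic}
\end{algorithm}

\subsection{The rate of convergence}

Let $\psi^{(k)}$ and $\mathbb P^{(k)}$ be the free energies and the Gibbs distribution after $k$ sweeps. Define the scaled error and the scaled change
\[
g_k=\theta\|\phi^*-\psi^{(k)}\|_\infty,\qquad
\delta_k=\theta\|\psi^{(k+1)}-\psi^{(k)}\|_\infty .
\]
With the initialization $\mathbf C'=\mathbf C$, the quantity $Tg_0$ is the largest increase in free energy caused by the constraints. The free energy of a policy $\hat q$ with positive rows is the solution of
\[
\hat\phi_n=0,\qquad \hat\phi_i=\sum_j\hat q_{ij}(c_{ij}+\hat\phi_j)+T\,\KL(\hat q_i\|\pref_i)\quad(i\ne n).
\]

\begin{theorem}\label{thm:dual}
From any admissible costs and for any orders of the updates,
\begin{equation}\label{eq:main}
0\le\phi^*-\psi^{(k+1)}\le\kappa g_k\big(\psi^{(k+1)}-\psi^{(k)}\big)
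\end{equation}
holds entrywise for all $k\ge0$. Moreover:
\begin{enumerate}
\item[(i)] $\displaystyle g_{k+1}\le\frac{\kappa g_k^2}{1+\kappa g_k}$, and $\KL(\mathbb P^*\|\mathbb P^{(k)})\le g_k$.
\item[(ii)] For $0<\varepsilon\le1/2$, we have $g_k\le\varepsilon/\kappa$ as soon as
\[
k\ge\lceil3\kappa g_0\rceil+\lceil\log_2\log_2(1/\varepsilon)\rceil .
\]
Algorithm \ref{alg} stops at most one sweep later.
\item[(iii)] If $\delta_k\le1/(2\kappa)$, the feasible policy $\hat q$ built during sweep $k+1$ satisfies
\[
\psi_i^{(k+1)}\le\phi_i^*\le\hat\phi_i\le\psi_i^{(k+1)}+2\kappa T\delta_k^2\qquad\text{for all }i.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:dual}. Its idea is as follows. At the end of a sweep, the defect at a node is roughly the variance of the progress made by its successors since its update. Variances of a single bounded martingale have a sum that does not grow with the horizon, a fact familiar from sample complexity bounds \cite{Azar}. Here, however, each node measures progress from a different time. We therefore attach to each node the vector of its $m$ increments during the sweep. All the variances are then controlled together by the squared $\ell_p$ norm of this vector, with $p-1$ of order $1/\log m$. This choice of norm is borrowed from mirror descent \cite{BMN}.

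\subsection{The logarithm is necessary}

Appendix \ref{app:lower} proves the following lower bounds.

\begin{theorem}\label{thm:lower}
At every temperature, there are acyclic instances with equality constraints on which the dual ascent, started from $\mathbf C'=\mathbf C$, behaves as follows.
\begin{enumerate}
\item[(i)] Let $g>0$ and let $d\ge\max\{1,8\log g\}$ be an integer. There are an instance with $m\le8^d$ and $g_0=g$, and an order for each sweep, such that
\[
g_{k+1}\ge\frac{\kappa'g_k^2}{1+\kappa'g_k}\quad(0\le k<2^d),
\qquad\text{where }\kappa'=\frac d{24}\ge\frac{\log m}{50}.
\]
Halving the error then takes at least $g_0(\log m)/100$ sweeps.
\item[(ii)] For every integer $d\ge1$, there are an instance with $m=2^{d+1}-1$ and $g_0=1$, and one order used in all sweeps, such that $g_k\ge1-12k^2/d$ for all $k$.
\end{enumerate}
\end{theorem}

Part (i) matches the recursion of Theorem \ref{thm:dual} in both its initial and its quadratic phase. Its first sweep already shows that $\kappa$ has the right order, even for a fixed ordering of the nodes.

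\section{Solving the problem by the fixed-point iteration}
\label{sec:vi}

The second algorithm of \cite{Lebichot} repeats $\phi\leftarrow B(\phi)$. In one iteration, the entries may be updated simultaneously, or one after the other in any order. Let $H$ be the largest expected number of steps that the \emph{reference} walk needs to reach $n$, and let $\Gamma=\theta\|\phi^*\|_\infty$. Cycles of zero cost are allowed, as are feasible transition probabilities that never lead to the goal.

\begin{theorem}\label{thm:vi}
\begin{enumerate}
\item[(i)] Let $\phi^{(0)}$ be any real vector with $\phi_n^{(0)}=0$. Put $M=\theta\max_i(-\phi_i^{(0)})$ and $N=\lceil4H(1+\Gamma+M)\rceil$. After $k$ iterations,
\[
\|\phi^{(k)}-\phi^*\|_\infty\le2^{-\lfloor k/N\rfloor}\|\phi^{(0)}-\phi^*\|_\infty .
\]
\item[(ii)] For all $H_0>4$ and $\Gamma_0\ge1$, there is a three-node instance with one equality constraint, $H\le H_0$ and $0<\Gamma\le\Gamma_0$, such that
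\[
\|B^k(0)-\phi^*\|_\infty\ge\Big(1-\frac4{H_0\Gamma_0}\Big)^k\|\phi^*\|_\infty\qquad\text{for all even }k.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:vi}. For nonnegative starting vectors $M=0$, so the worst-case halving time has order $H(1+\Gamma)$. On the instance in (ii), the bound of Theorem \ref{thm:dual} is independent of $H_0$, because $m=1$ and $g_0\le\Gamma_0$.

Appendix \ref{app:dual} also shows that $\psi^{(k+1)}\ge B(\psi^{(k)})$. A dual sweep thus makes at least as much progress as one application of $B$, and the bound in (i) holds for the dual ascent too.

\section{Application to Markov decision processes}
\label{sec:mdp}

An MDP is represented in \cite{Lebichot} by a bipartite graph. States are unconstrained nodes, and state-action pairs carry equality constraints. Thus $m$ is the number of state-action pairs. Theorems \ref{thm:dual} and \ref{thm:vi} apply whenever the goal is reachable from every state.

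For a discounted problem, add a goal that each state-action node reaches with probability $1-\gamma$ at no cost, and multiply the other transition probabilities by $\gamma$. On a state $s$, the equation $\phi^*=B(\phi^*)$ becomes the usual soft Bellman equation
\[
\phi_s^*=-T\log\sum_a\pref_{sa}\exp\Big[-\theta\Big(c_{sa}+\gamma\sum_{s'}\mathrm P(s'|s,a)\,\phi_{s'}^*\Big)\Big].
\]
By Theorem \ref{thm:dual}, once the error is at most $T/(2\kappa)$, a further $k$ sweeps bring it to at most $2^{-2^k}T/\kappa$. This holds uniformly in $\gamma$, and so does the error bound in Theorem \ref{thm:dual}(iii). The horizon enters the bound on the number of sweeps only through $g_0$, which may grow with it. The radius $T/(2\kappa)$ exceeds the radius given in \cite{Li} for soft policy iteration when $\gamma/(1-\gamma)>4\kappa/3$.

\section{Conclusion}
\label{sec:end}

The two algorithms for constrained randomized shortest paths have different worst cases. The number of fixed-point iterations grows linearly with the absorption time of the reference walk. The dual ascent converges quadratically, with a constant of order $\log m$ that depends on nothing else. Both orders are optimal.

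Our matching lower bound on the \emph{total} number of sweeps changes the ordering between sweeps, and requires $g_0$ to be at most a small power of $m$. If the same ordering is used throughout, our results place the worst-case number of sweeps needed to halve a unit error between the orders $\sqrt{\log m}$ and $\log m$. We leave this gap open.

\appendix
\numberwithin{equation}{section}
\section*{Appendix: Proofs of the main results}

Multiplying all costs and free energies by $\theta$ reduces every statement to the case $T=\theta=1$, which is assumed from now on. By (\ref{eq:B}), the operator $B$ is monotone and nonexpansive for $\|\cdot\|_\infty$. Using $q=q_i(f)$ as a candidate in $B_i(f')$ gives
\[
B_i(f')\le B_i(f)+\sum_jq_j(f'_j-f_j). \tag{$*$}
\]

\section{The optimality condition and the dual update}
\label{app:basic}

\paragraph{The fixed point.}
Choose a positive vector in each $\mathcal Q_i$, and let $\hat\phi\ge0$ be the free energy of this policy. Then $B(\hat\phi)\le\hat\phi$ and $B(0)\ge0$. So $B^k(0)$ increases to a fixed point $\phi^*\ge0$.

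If $f\le B(f)$, then $(*)$ gives $f_i-\phi_i^*\le\sum_jp_{ij}^*(f_j-\phi_j^*)$, and $f\le\phi^*$ by Lemma \ref{lem:max}. This argument applies to any fixed point in place of $\phi^*$, so the fixed point is unique.

\paragraph{Proof of Lemma \ref{lem:mono}.}
By (\ref{eq:rsp}), every probability vector $q$ on $\Succ(i)$ satisfies
\[
\sum_jq_j(c'_{ij}+\psi_j)+\KL(q\|\pref_i)=\psi_i+\KL(q\|p'_i).
\]
For $i\in\mathcal U$, this gives $q_i(\psi)=p'_i$ and $B_i(\psi)=\psi_i$. For $i\in\mathcal C$, together with (\ref{eq:adm}), it gives (\ref{eq:residual}). Hence $\psi\le B(\psi)$ and $\psi\le\phi^*$.

Now update node $i$. Put $q=q_i(\psi)$ and $\beta_j=c_{ij}+\psi_j+\log(q_j/\pref_{ij})$. The first-order condition in (\ref{eq:B}), which is the usual one for information projections \cite{Csiszar}, reads
\[
\sum_j\bar q_j\beta_j\ge\sum_jq_j\beta_j=B_i(\psi)\qquad\text{for all }\bar q\in\mathcal Q_i .
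\]
The new costs are $c'_{ij}=c_{ij}-\beta_j+B_i(\psi)$. They therefore satisfy (\ref{eq:adm}), with equality at $q$. This part of the argument is valid for any vector $\psi$.

Consider the matrix with entries $w^{\mathrm{new}}_{lj}z_j/z_l$, where $z$ is the old vector. Its row $i$ sums to $\exp[\psi_i-B_i(\psi)]\le1$, and its other rows are those of $p'$. It is substochastic, and its zero row $n$ is reachable from every node. Its spectral radius, which equals that of $\mathbf W^{\mathrm{new}}$, is therefore below one. Finally, $z_l^{\mathrm{new}}/z_l$ is the probability that the corresponding killed chain reaches $n$ from $l$. Thus $z^{\mathrm{new}}\le z$. \qed

\paragraph{Proof of Proposition \ref{prop:opt}.}
It remains to prove the statement on paths. If $\mathbb P$ is feasible and $\mathbf C'$ is admissible, then $\sum\bar n_{ij}c_{ij}\ge\sum\bar n_{ij}c'_{ij}$. Hence
\begin{equation}\label{eq:weak}
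\phi(\mathbb P)\ge\sum_\wp\mathbb P(\wp)\tilde c'(\wp)+\KL(\mathbb P\|\tilde\pi)=\psi_1+\KL(\mathbb P\|\mathbb P').
\end{equation}
Define $\mathbf C'$ by (\ref{eq:update}) at all constrained nodes, with $\phi^*$ in place of $\psi$. Then $w_{ij}=p_{ij}^*\exp[\phi_j^*-\phi_i^*]$ for every $i\ne n$. These costs are admissible, with $\psi=\phi^*$ and $\mathbb P'=\mathbb P^*$.

The distribution $\mathbb P^*$ is feasible, and (\ref{eq:adm}) is an equality at $p_i^*$. So $\phi(\mathbb P^*)=\phi_1^*$. By (\ref{eq:weak}), every other feasible distribution has a larger value. \qed

\section{Convergence of the dual ascent}
\label{app:dual}

Fix a sweep, and let $\psi^t$ be the free energy vector after $t$ of its updates. By Lemma \ref{lem:mono}, $\psi^0\le\dots\le\psi^m\le\phi^*$. Let $g=\|\phi^*-\psi^0\|_\infty$. If $g=0$, nothing changes during the sweep and $\hat q=p^*$, so assume $g>0$.

For each node $j$, define the \textbf{increment vector} $a_j\in\mathbb R_+^m$ and the remaining error $r_j$ by
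\[
a_{j,t}=\psi_j^t-\psi_j^{t-1},\qquad r_j=\phi_j^*-\psi_j^m .
\]
Then $\|a_j\|_1+r_j\le g$. We write $\chi(u)=u-1-\log u\ge0$.

\subsection{The effect of a sweep on one node}

Fix $i\ne n$. If $i\in\mathcal C$, let $s$ be its position in the sweep. If $i\in\mathcal U$, let $s=1$. Put
\[
q=q_i(\psi^{s-1})=\hat q_i,\qquad \rho=B_i(\psi^{s-1})-\psi_i^{s-1}.
\]
From update $s$ to the end of the sweep, row $i$ of $\mathbf W$ is $q_j\exp[\psi_j^{s-1}-\psi_i^{s-1}-\rho]$. For $i\in\mathcal U$, this follows from Lemma \ref{lem:mono}.

Let $p^t$ be the policy (\ref{eq:rsp}) after $t$ updates, and let $\lambda_j=p_{ij}^{s-1}/q_j$. By (\ref{eq:residual}),
\begin{equation}\label{eq:rho}
\sum_jq_j\chi(\lambda_j)=\KL(q\|p_i^{s-1})\le\rho .
\end{equation}
Let $b$ be the vector $a_i$ with $\rho$ subtracted from entry $s$. For $j\in\Succ(i)$, define $E_{j,1},\dots,E_{j,m+1}$ by
\[
E_{j,s}=1,\qquad E_{j,t+1}=E_{j,t}\exp[-(a_{j,t}-b_t)]\quad(1\le t\le m).
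\]
We have $p_{ij}^t=w_{ij}\exp[\psi_i^t-\psi_j^t]$, and row $i$ of $\mathbf W$ can change only at update $s$. Therefore $p_{ij}^{t-1}=q_j\lambda_jE_{j,t}$ for $t\le s$, and $p_{ij}^{t-1}=q_jE_{j,t}$ for $t>s$. Summing over $j$, and using $E_{j,s}=1$, we get
\begin{equation}\label{eq:means}
\sum_jq_j\lambda_jE_{j,t}=1\quad(t\le s),\qquad\sum_jq_jE_{j,t}=1\quad(t\ge s).
\end{equation}
For $t=s+1$, this says that $\exp[-b_s]=\sum_jq_j\exp[-a_{j,s}]\le1$. Hence $b\ge0$. In particular, $\psi_i^m\ge\psi_i^s\ge B_i(\psi^{s-1})\ge B_i(\psi^0)$, as claimed in Section \ref{sec:vi}.

Apply $(*)$ with $f=\psi^{s-1}$ and $f'=\phi^*$, and subtract $\psi_i^m$. This gives
\begin{equation}\label{eq:r}
r_i\le\sum_jq_j\Big(r_j+\sum_{t\ge s}(a_{j,t}-b_t)\Big)=\sum_jq_j\big(r_j+\chi(E_{j,m+1})\big),
\end{equation}
where the equality uses (\ref{eq:means}) with $t=m+1$.

\subsection{A potential on increment vectors}

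Set
\[
L=1+\log m,\qquad p=1+\frac1L,\qquad\eta=\min\Big\{g,\frac1{1024L}\Big\},\qquad A=\kappa g .
\]
For $x\in\mathbb R_+^m$, define
\[
F(x)=\sum_tx_t-\frac{\|x\|_p^2}{16\eta},\qquad
\Phi(x)=\begin{cases}F(x)&\text{if }\|x\|_1\le8\eta,\\ \eta&\text{otherwise.}\end{cases}
\]
If $\|x\|_1\le8\eta$, then $F(x)\ge\|x\|_1/2$. Consequently
\begin{equation}\label{eq:Phi}
0\le\Phi(x)\le\|x\|_1,\qquad\text{and}\qquad\Phi(x)\ge\eta/2\ \text{ if }\|x\|_1>\eta .
\end{equation}
The partial derivatives of $\|x\|_p^2$ are $2\|x\|_p^{2-p}x_t^{p-1}\in[0,2\|x\|_1]$. Hence
\begin{equation}\label{eq:grad}
\nabla F(x)\in[7/8,1]^m\qquad\text{if }\|x\|_1\le\eta .
\end{equation}

We use one classical fact \cite{BCL,BMN}. For $1<p\le2$ and all $x,y\in\mathbb R^m$,
\[
\|y\|_p^2\ge\|x\|_p^2+\big\langle\nabla\|\cdot\|_p^2(x),y-x\big\rangle+(p-1)\|y-x\|_p^2 .
\]
By H\"older's inequality, $\|x\|_1^2\le m^{2/(L+1)}\|x\|_p^2\le8\|x\|_p^2$. It follows that
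\begin{equation}\label{eq:concave}
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle-\frac{\|y-x\|_1^2}{128\eta L}.
\end{equation}

\subsection{An inequality for one successor}

\begin{lemma}\label{lem:key}
Let $a,b\in\mathbb R_+^m$ with $\|a\|_1\le g$ and $\|b\|_1\le\eta$. Let $1\le s\le m$ and $\lambda>0$. Put $\omega=\nabla F(b)$ and $\xi=a-b$. Define $E_s=1$, $E_{t+1}=E_t\exp[-\xi_t]$ for $1\le t\le m$, and
\[
S_-=\sum_{t<s}\omega_t(E_t-E_{t+1}),\qquad S_+=\sum_{t\ge s}\omega_t(E_t-E_{t+1}).
\]
Then
\begin{equation}\label{eq:key}
\Phi(a)-F(b)+\frac{\chi(E_{m+1})}A\le\lambda S_-+S_++\frac{\chi(\lambda)}2 .
\end{equation}
\end{lemma}

\begin{proof}
For $|\sigma|\le1/4$, minimizing over $\lambda$ gives
\begin{equation}\label{eq:lambda}
\lambda\sigma+\tfrac12\chi(\lambda)\ge\tfrac12\log(1+2\sigma)\ge\sigma-2\sigma^2 .
\end{equation}
Put $D=\|a\|_1$, $\alpha=\sum_{t<s}\xi_t$ and $\beta=\sum_{t\ge s}\xi_t$. Then $E_1=e^\alpha$ and $\chi(E_{m+1})=e^{-\beta}-1+\beta$.

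\medskip\noindent\emph{Case 1: $D\le8\eta$.}
Let $X=\|\xi\|_1\le9\eta<1/100$. We have $|\log E_t|\le X$ for all $t$. By the mean value theorem, $E_t-E_{t+1}=\xi_te^{\zeta_t}$ with $|\zeta_t|\le X$. Therefore
\[
|S_-|\le1.1X,\qquad S_-+S_+\ge\langle\omega,\xi\rangle-1.1X^2 .
\]
By (\ref{eq:lambda}), the right side of (\ref{eq:key}) is at least $\langle\omega,\xi\rangle-4X^2$. By (\ref{eq:concave}) and $\chi(E_{m+1})\le X^2$, the left side is at most
\[
\langle\omega,\xi\rangle-\Big(\frac1{128\eta L}-\frac1A\Big)X^2 .
\]
The definition of $\eta$ gives both $1/(256\eta L)\ge4$ and $1/(256\eta L)\ge1/A$. So (\ref{eq:key}) holds.

\medskip\noindent\emph{Case 2: $D>8\eta$.}
Let $y=\min\{D,1/10\}$, so that $\eta<y/8$. We show that the left side of (\ref{eq:key}) is at most $y/4$ and that the right side is at least $y/4$.

Since $-\eta\le\beta\le D$, we have $\chi(E_{m+1})\le\min\{D^2,D\}\le10gy$. Also $\Phi(a)=\eta$ and $F(b)\ge0$. The left side is thus at most $y/8+10y/\kappa\le y/4$.

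For the right side, take $u\le t$. Since $\xi\ge-b$, we have $E_{t+1}\le e^\eta E_u\le2E_u$ and $E_t\ge(1-b_t)E_{t+1}$. Hence $E_t-E_{t+1}\ge-2b_tE_u$. Because $0\le\omega_t-7/8\le1/8$, summation gives
\begin{equation}\label{eq:run}
\sum_{u\le t<v}\omega_t(E_t-E_{t+1})\ge\tfrac78(E_u-E_v)-\tfrac\eta4E_u\qquad(u\le v).
\end{equation}
Define
\[
\alpha_0=\frac yD\sum_{t<s}a_t-\eta,\qquad\beta_0=\frac yD\sum_{t\ge s}a_t-\eta .
\]
Then $\alpha_0\le\alpha$ and $\beta_0\le\beta$. Both numbers lie in $[-\eta,y]$, and their sum is $y-2\eta$. Applying (\ref{eq:run}) with $(u,v)=(1,s)$ and $(u,v)=(s,m+1)$ yields
\begin{align*}
S_-&\ge\big(\tfrac78-\tfrac\eta4\big)(e^\alpha-1)-\tfrac\eta4\ \ge\ \tfrac78\alpha_0-\tfrac\eta3=:\sigma,\\
S_+&\ge\tfrac78(1-e^{-\beta})-\tfrac\eta4\ \ge\ \tfrac78\beta_0-y^2-\tfrac\eta4 .
\end{align*}
Here $|\sigma|\le y\le1/10$. By (\ref{eq:lambda}), the right side of (\ref{eq:key}) is at least
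\[
\tfrac78(y-2\eta)-\tfrac7{12}\eta-3y^2\ge\big(\tfrac78-\tfrac7{24}-\tfrac3{10}\big)y>\tfrac14y .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:dual}}

Put $h_j=r_j-A\Phi(a_j)$, so that $h_n=0$. If $\|a_i\|_1>\eta$, then $\eta<g$ and hence $\eta=1/(1024L)$. By (\ref{eq:Phi}), $A\Phi(a_i)\ge\kappa g\eta/2=g$, and so $h_i\le0$.

Suppose instead that $i\ne n$ and $\|a_i\|_1\le\eta$. Take the quantities $s,q,\rho,b,\lambda_j$ attached to $i$, and note that $0\le b\le a_i$. Apply Lemma \ref{lem:key} with $(a,\lambda)=(a_j,\lambda_j)$, and average with the weights $q_j$. The vector $\omega$ does not depend on $j$. By (\ref{eq:means}), the terms $\lambda S_-$ and $S_+$ therefore average to zero. With (\ref{eq:rho}), we obtain
\begin{equation}\label{eq:super}
\sum_jq_j\Big(\Phi(a_j)+\frac{\chi(E_{j,m+1})}A\Big)\le F(b)+\frac\rho2\le F(a_i)=\Phi(a_i).
\end{equation}
The second inequality follows from (\ref{eq:grad}) on the segment from $b$ to $a_i$.

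Combining (\ref{eq:r}) and (\ref{eq:super}) gives $h_i\le\sum_jq_jh_j$. Lemma \ref{lem:max} now shows that $h\le0$. Thus $r_i\le\kappa g\|a_i\|_1$ for all $i$, which is (\ref{eq:main}).

\medskip\noindent(i) Since $\|a_i\|_1\le g-r_i$, we get $r_i\le\kappa g^2/(1+\kappa g)$. The bound on the relative entropy is (\ref{eq:weak}) with $\mathbb P=\mathbb P^*$.

\medskip\noindent(ii) The numbers $x_k=\kappa g_k$ satisfy $x_{k+1}\le x_k-x_k/(1+x_k)\le x_k^2$. They decrease by at least $1/3$ while $x_k\ge1/2$. So $x_k\le1/2$ after $\lceil3x_0\rceil$ sweeps, and $l$ sweeps later $x_k\le2^{-2^l}$. The stopping claim follows from $\delta_k\le g_k$.

\medskip\noindent(iii) Write $\delta=\delta_k$. From (\ref{eq:main}), $g\le\delta+\kappa g\delta$, so $g\le2\delta$. Every node now has $\|a_i\|_1\le\delta\le\eta$, so (\ref{eq:super}) holds for all $i\ne n$.

By definition, $\hat\phi_i=B_i(\psi^{s-1})+\sum_jq_j(\hat\phi_j-\psi_j^{s-1})$. Hence $\hat r=\hat\phi-\psi^m$ satisfies (\ref{eq:r}) with equality. Lemma \ref{lem:max} gives $\hat r_i\le A\Phi(a_i)\le2\kappa\delta^2$. Finally, $(*)$ gives $\phi_i^*-\hat\phi_i\le\sum_jq_j(\phi_j^*-\hat\phi_j)$, so $\phi^*\le\hat\phi$ by the same lemma. \qed

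\section{Lower bounds for the dual ascent}
\label{app:lower}

\subsection{The graph}

Choose $y>0$ with $\log\cosh y=g$. Every constrained node will have two successors, each with probability $1/2$.

A \emph{base node} is a constrained node with an edge of cost $0$ to the goal and an edge of cost $2y$ to an auxiliary node. The auxiliary node is unconstrained and leads to the goal at no cost. At a base node, $\phi^*=y$ and initially $\psi=y-g$. After one update, $\psi=y$.

Let $R=2^d$. Layer $0$ consists of $R$ base nodes, each viewed as a tree with one node. Each of the layers $1,\dots,R-1$ consists of $R$ complete binary trees of height $d$. Layer $R$ consists of one such tree, whose root is the source. The $R$ leaves of every tree in layer $k$ are the $R$ roots of layer $k-1$, in order, and only its $R-1$ internal nodes are counted in layer $k$. Internal nodes are constrained, and their edges lead to their children at no cost. Hence $m\le R+R^2(R-1)\le8^d$.

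Every constrained node has $\phi^*=y$ and initial error $\phi^*-\psi=g$. Suppose that the children of an internal node had errors $\alpha,\beta$ at its last update and now have errors $\alpha',\beta'$. By (\ref{eq:update}), its own error is
\begin{equation}\label{eq:tree}
\frac{\alpha+\beta}2+\log\frac{e^{\alpha'-\alpha}+e^{\beta'-\beta}}2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}(i)}

In sweep $k$, where $1\le k\le R$, use the following order.
\begin{enumerate}
\item Update the layers below $k-1$.
\item For $l=1,\dots,R$, update tree $l$ of layer $k-1$, children before parents. Then, if $l<R$, update in every tree of layer $k$ the lowest common ancestor of leaves $l$ and $l+1$.
\item Update the layers above $k$, children before parents.
\end{enumerate}
We show by induction that, before sweep $k$, the layers below $k-1$ have error zero, while the roots of layer $k-1$ and all nodes of higher layers have the maximal error $g_{k-1}$. This holds for $k=1$.

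Step 1 changes no free energy, by Lemma \ref{lem:mono}. Step 2 brings the errors in layer $k-1$ to zero, one tree after the other. When a node of layer $k$ is updated, its left child has reached its final value for this sweep, and its right child has not yet moved. By (\ref{eq:tree}), the nodes of height $h$ in layer $k$ end the sweep with error $g_{k-1}-x_h$, where
\[
x_0=g_{k-1},\qquad x_{h+1}=x_h-\log\cosh(x_h/2).
\]
The $x_h$ are positive and decreasing. Step 3 passes the error of the roots of layer $k$ to all higher layers. Thus $g_k=g_{k-1}-x_d$, and the induction is complete.

Integrating $\tanh v\ge v/(1+v)\ge v/(1+x/2)$ over $0\le v\le x/2$ gives
\begin{equation}\label{eq:cosh}
\log\cosh(x/2)\ge\frac{x^2}{8+4x}\qquad(x\ge0).
\end{equation}
So the decreasing function $8/u^2+4/u$ has integral at least $1$ over each interval $[x_{h+1},x_h]$. Since $1/u\le1/u^2$ for $u\le1$,
\[
d\le\int_{x_d}^{x_0}\Big(\frac8{u^2}+\frac4u\Big)du\le12\Big(\frac1{x_d}-\frac1{x_0}\Big)+4\max\{0,\log g\}.
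\]
The last term is at most $d/2$. Hence $1/x_d\ge1/g_{k-1}+\kappa'$, which is the claimed recursion.

Each of these sweeps reduces the error by at most $24/d$. Since $g\le e^{d/8}$ implies $dg/48\le R$, halving the error takes at least $dg/48\ge g(\log m)/100$ sweeps. \qed

\subsection{Proof of Theorem \ref{thm:lower}(ii)}

Take $g=1$, and keep only layer $0$ and one tree of layer $1$. Use the order of sweep $1$ in every sweep. After $k$ sweeps, the nodes of height $h$ have error $1-x_{k,h}$. Here $x_{0,h}=0$, and for $k\ge1$ we have $x_{k,0}=1$ and, by (\ref{eq:tree}),
\[
x_{k,h+1}=f(x_{k-1,h},x_{k,h}),\qquad f(u,v)=v-\log\cosh\frac{v-u}2 .
\]
The function $f$ is nondecreasing in both variables on the set $\{u\le v\}$.

We prove that $x_{k,h}\le12k^2/h$ by induction on $h\ge1$. The bound is trivial if $k=0$ or $12k^2\ge h$. To prove it at height $h+1$, we may therefore assume $k\ge1$ and $12k^2\le h$. The bounds for $x_{k,h}$ and $x_{k-1,h}$ differ by at least $12k/h$, and $12k/h\le1$. By monotonicity and (\ref{eq:cosh}),
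\[
x_{k,h+1}\le\frac{12k^2}h-\frac1{12}\Big(\frac{12k}h\Big)^2\le\frac{12k^2}{h+1}.
\]
The bound at height $d$ is the claim. \qed

\section{Convergence of the fixed-point iteration}
\label{app:vi}

\subsection{Proof of Theorem \ref{thm:vi}(i)}

Let $\tau_i$ be the mean absorption time of the reference walk from $i$. Put $v_i=\log(1+\tau_i/H)\in[0,\log2]$, and let $u$ be the indicator vector of the nodes other than $n$. For $i\ne n$ and any probability vector $q$ on $\Succ(i)$, the Gibbs (Donsker-Varadhan) variational inequality gives
\begin{equation}\label{eq:DV}
\sum_jq_jv_j-\KL(q\|\pref_i)\le\log\sum_j\pref_{ij}e^{v_j}=\log\Big(1+\frac{\tau_i-1}H\Big)\le v_i-\frac1{2H}.
\end{equation}

First suppose that $-Mu\le f^0\le\phi^*$, and let $f^k=B(f^{k-1})$. All the $f^k$ satisfy the same two inequalities. Let $\mathbf Q_k$ have rows $q_i(f^{k-1})$. Since the costs are nonnegative, (\ref{eq:DV}) implies
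\[
f^k+v\ge\mathbf Q_k(f^{k-1}+v)+\frac u{2H}.
\]
Put $\sigma=\mathbf Q_N\cdots\mathbf Q_1u$. Iterating this inequality, and using $\mathbf Q_ku\le u$, we obtain
\[
\Gamma+\log2\ge f_i^N+v_i\ge\Big(\frac N{2H}-M\Big)\sigma_i\ge2(1+\Gamma)\sigma_i .
\]
Hence $\sigma_i\le1/2$ for all $i$. By $(*)$, $0\le\phi^*-f^k\le\mathbf Q_k(\phi^*-f^{k-1})$. The error is therefore halved every $N$ steps.

Taking $f^0=\phi^*$ shows that $(\mathbf P^*)^Nu\le u/2$, where $\mathbf P^*=(p_{ij}^*)$. For $f^0\ge\phi^*$, inequality $(*)$ gives $0\le f^k-\phi^*\le\mathbf P^*(f^{k-1}-\phi^*)$. The error is again halved every $N$ steps.

For a general starting vector, let $\Delta=\|\phi^{(0)}-\phi^*\|_\infty$ and
\[
f^-=\max\{\phi^*-\Delta u,-Mu\},\qquad f^+=\phi^*+\Delta u .
\]
Then $f^-\le\phi^{(0)}\le f^+$, $B(f^-)\ge f^-$ and $B(f^+)\le f^+$. So $B^k(f^-)$ is nondecreasing and $B^k(f^+)$ is nonincreasing. By monotonicity and induction,
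\[
B^k(f^-)\le\phi^{(k)}\le B^k(f^+),
\]
whether the entries are updated simultaneously or one after the other. The two cases above finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:vi}(ii)}

Let node $1$ be unconstrained, node $2$ constrained and node $3$ the goal. With $\beta=4/(H_0\Gamma_0)$, set
\[
\pref_{13}=1-\pref_{12}=\frac2{H_0},\qquad\pref_{23}=1-\pref_{21}=\beta,\qquad c_{13}=\Gamma_0+\log\frac1\beta .
\]
All other costs are zero. From $\tau_2\le1+\tau_1$ and $\tau_1=1+\pref_{12}\tau_2$, we get $H\le H_0$.

We have $\phi_2^*=(1-\beta)\phi_1^*$ and
\[
\phi_1^*\le-\log\pref_{12}+\phi_2^*\le4/H_0+(1-\beta)\phi_1^* .
\]
So $\Gamma=\phi_1^*\le\Gamma_0$, and $\Gamma>0$ because $B(0)\ne0$. It follows that $p_{13}^*\le\exp[\phi_1^*-c_{13}]\le\beta$.

By $(*)$, $\phi^*-B^k(0)\ge(\mathbf P^*)^k\phi^*$. For even $k$, the first entry of the right side is $(p_{12}^*p_{21}^*)^{k/2}\phi_1^*\ge(1-\beta)^k\phi_1^*$. \qed

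\end{document}
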